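# The Optimal Approximation Error for Near-Purity Screening in Softmax Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the trace of the latent covariance of a softmax mixture with $p$ random support points, from $N$ observations. Bing, Bunea, Wegkamp and Wu (2026) use this functional to screen for near-purity, and estimate it at the rate $N^{-1/2}+p^{-1/2}$. Under their assumptions, and in fixed dimension, we determine the best possible second term.

This term is always $o(p^{-2})$. It is $p^{-2d/(d-1)+o(1)}$ when the score of the feature density may grow with degree $d\ge2$, and $p^{-\Theta(\log\log p)}$ when $d=1$. For Gaussian features it is $\exp\{-\Theta((\log p)^{3/2}(\log\log p)^{1/2})\}$. One estimator, defined by convex programs without tuning parameters, attains all three bounds, and we prove matching lower bounds for all estimators.

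Finally, for mixtures with at most $\log p/(4\log\log p)$ atoms, a one-step correction removes the second term altogether. The error is then $O(N^{-1/2})$ for every $N$, with no separation between atoms.

## 1 Introduction

A **softmax mixture** models a categorical outcome whose categories have known features and whose probabilities are shaped by several latent sources. In discrete choice it is known as the mixed multinomial logit model (McFadden and Train, 2000).

Formally, let $\mathcal X=\{x_1,\dots,x_p\}$ be an observed i.i.d. sample from an unknown law $\mu$ on $\mathbb R^L$. Let $G$ be a probability measure on the closed unit ball $\mathcal B\subset\mathbb R^L$, whose support has unknown cardinality $K\le\infty$. Given $\mathcal X$, we observe $N$ independent draws from

$$
\pi_G=\int A_\theta\,dG(\theta),\qquad A_\theta(x_j)=\frac{\exp(x_j^\top\theta)}{\sum_{j'=1}^p\exp(x_{j'}^\top\theta)},\tag{1.1}
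$$

and write $\widehat\pi$ for their frequency vector. The mixture is **$\varepsilon$-pure** if some atom has weight at least $1-\varepsilon$.

Bing, Bunea, Wegkamp and Wu (2026), hereafter BBWW, reduce screening for this property to estimation of

$$
S(G)=\int\|\theta\|_2^2\,dG(\theta)-\Big\|\int\theta\,dG(\theta)\Big\|_2^2 .
$$

Their main result, Theorem 4, shows that their estimator $\mathrm{TLC}^2$ satisfies, with high probability,

$$
|\widehat S_{\rm TLC}-S(G)|\le \frac{C_1}{\sqrt N}+\frac{C_2}{\sqrt p}+C_3\epsilon .\tag{1.2}
$$

Here $\epsilon$ is the mesh of a net of $\mathcal B$. The constants do not depend on $K$ or on the atom separation, but they contain slowly growing factors in $p$.

The bound (1.2) stops improving at $N\approx p$. This matters because the number of categories is usually fixed by the application, while more observations can be collected. We ask how much of the approximation error $p^{-1/2}$ is unavoidable.

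### 1.1 Main contributions and related work

**The optimal approximation error.** We find the smallest $a_p$ for which an error of order $N^{-1/2}+a_p$ is achievable for all $N$. In the table, $d$ is the growth exponent of the score of $\mu$ in the assumptions of BBWW.

| Setting | BBWW | Optimal $a_p$ |
|---|---|---|
| $d\ge2$ | $p^{-1/2}$ | $p^{-2d/(d-1)+o(1)}$ |
| $d=1$ | $p^{-1/2}$ | $p^{-\Theta(\log\log p)}$ |
| Gaussian $\mu$ | $p^{-1/2}$ | $\exp\{-\Theta((\log p)^{3/2}(\log\log p)^{1/2})\}$ |
| Any $d$, with $K\le\log p/(4\log\log p)$ | $p^{-1/2}$ | $0$ |

Theorem 2 gives the upper bounds in the first three rows, with a constant in front of $N^{-1/2}$ that is free of $p$. In particular, the parametric rate always holds for $N\le p^4$. Corollary 3 shows that $\mathrm{TLC}^2$ itself attains the first two rows if its tolerances are reduced, at the cost of logarithmic factors in the sampling term. Theorem 4 gives the last row.

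**Lower bounds.** Theorem 5 shows that no estimator does better. In the first two rows, optimality is in the worst case over the admissible feature laws. In the third it holds for each nondegenerate centered Gaussian law.

**Related work.** To our knowledge, (1.2) is the best previous bound. It builds on Bing, Bunea, Niles-Weed and Wegkamp (2024), who introduced integration by parts for the latent moments of this model. Their approximation error is also of order $p^{-1/2}$, up to iterated logarithms.

Several of our tools are known.

- Optimizing the bias and variance of a linear estimator, and the duality of this problem with two-point lower bounds, are due to Donoho (1994), Juditsky and Nemirovski (2009), Polyanskiy, Suresh and Wu (2017), and Polyanskiy and Wu (2019).
- That reweighting a random sample can beat the Monte Carlo rate is familiar from control variates (Oates, Girolami and Chopin, 2017; Portier and Segers, 2019).
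- Our comparison of polynomial norms on random points is in the spirit of Cohen, Davenport and Leviatan (2013). Our extrapolation step is in the spirit of Demanet and Townsend (2019).
- Theorem 4 uses a moment comparison of Wu and Yang (2020), applied along lines as in Doss, Wu, Yang and Zhou (2023), and an inequality of Borwein and Erdélyi (1996).

The main new ingredient is Lemma 6, an integration-by-parts inequality for the empirical feature measure. Its $p^{-1/2}$ error is relative to the empirical norm of the test function, so it can be absorbed into the sampling error.

*Notation.* We write $\ell=\log p$, and $\mu_p$ for the empirical measure of $\mathcal X$. Functions on $\mathcal X$ are identified with vectors in $\mathbb R^p$. The symbols $\mathbb E_G$ and $\mathbb P_G$ are conditional on $\mathcal X$. Constants $c,C,p_0$ and terms $o(1)$, as $p\to\infty$, depend only on $L$, the constants in Assumption 1, and any fixed exponent or covariance matrix in the statement. They never depend on $G$. Throughout, $p\ge p_0$.

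## 2 Estimating the trace of the latent covariance

### 2.1 Preliminaries

**Assumption 1.** The law $\mu$ is centered, and $\mathbb E e^{u^\top X}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$. It has a positive density $f\in C^2(\mathbb R^L)$ such that, for some $M<\infty$ and integers $d\ge1$, $m\ge0$,

$$
\frac{\|\nabla f(x)\|_2}{f(x)}\le M(1+\|x\|_2)^d,\qquad \frac{|\Delta f(x)|}{f(x)}\le M(1+\|x\|_2)^m .
$$

This is implied by Assumptions 2 and 3 of BBWW. They verify it with $d=1$ for centered Gaussian laws and centered finite Gaussian mixtures.

For $i=1,\dots,L$, define

$$
\begin{aligned}
&g_0(\theta)=\|\theta\|_2^2,&&\mathcal D_0=\Delta,&&h_0=\Delta f/f,\\
&g_i(\theta)=\theta_i,&&\mathcal D_i=\partial_i,&&h_i=-\partial_if/f.
\end{aligned}
$$

With $\psi_i=\int g_i\,dG$, we have $S(G)=\psi_0-\sum_{i\ge1}\psi_i^2$. Put $\mathcal L_i\phi=\mathcal D_i\phi-h_i\phi$. Integration by parts gives

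$$
\mu(\mathcal L_i\phi)=0\qquad\text{for all }\phi\in C_c^2(\mathbb R^L),\quad 0\le i\le L.\tag{2.1}
$$

### 2.2 The estimator and its rate of convergence

For $b\in\mathbb R^p$, let

$$
\operatorname{bias}_i(b)=\sup_{\theta\in\mathcal B}|b^\top A_\theta-g_i(\theta)|,\qquad \|b\|_*^2=\sup_{\theta\in\mathcal B}\sum_{j=1}^pA_\theta(x_j)b_j^2 .
$$

For $\tau>0$, let $b_i(\tau)$ attain the minimum in the convex program

$$
V_i(\tau)=\min_{b\in\mathbb R^p}\{\operatorname{bias}_i(b)+\tau\|b\|_*\}.\tag{2.2}
$$

Our estimator is

$$
\widehat S=\widehat\psi_0-\min\Big\{1,\sum_{i=1}^L\widehat\psi_i^2\Big\},\qquad \widehat\psi_i=b_i(N^{-1/2})^\top\widehat\pi.\tag{2.3}
$$

It requires no knowledge of $\mu$, $d$ or $K$.

**Proposition 1.** For every $\mathcal X$, $N$ and $G$,

$$
\big(\mathbb E_G|\widehat S-S(G)|^2\big)^{1/2}\le \widehat V:=V_0(N^{-1/2})+2\Big(\sum_{i=1}^LV_i(N^{-1/2})^2\Big)^{1/2}.
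$$

*Proof.* As an estimator of $\psi_i$, the statistic $b^\top\widehat\pi$ has bias at most $\operatorname{bias}_i(b)$ and variance at most $\|b\|_*^2/N$. The map $v\mapsto\min\{1,\|v\|_2^2\}$ is 2-Lipschitz. ∎

The coefficient vectors of BBWW are competitors in (2.2), and $\|b\|_*\le\|b\|_\infty$. Hence $\widehat S$ inherits their rate in every dimension. The next theorem is our main result. For $d\ge2$, write $\gamma_d=2d/(d-1)$, so that $\gamma_d>2$.

**Theorem 2.** Grant Assumption 1. Set

- (a) $a_p=p^{-\gamma}$, for any fixed $0<\gamma<\gamma_d$, if $d\ge2$;
- (b) $a_p=\exp(-c\,\ell\log\ell)$, if $d=1$;
- (c) $a_p=\exp(-c\,\ell^{3/2}\sqrt{\log\ell})$, if $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

With $\mu$-probability at least $1-C/p$ in cases (a) and (b), and at least $1-C/\ell$ in case (c), we have $V_i(\tau)\le C\tau+a_p$ for all $i$ and all $\tau>0$. Consequently, for all $N\ge1$,

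$$
\sup_G\big(\mathbb E_G|\widehat S-S(G)|^2\big)^{1/2}\le C\Big(\frac1{\sqrt N}+a_p\Big).\tag{2.4}
$$

In case (a), if $N=\lceil p^\kappa\rceil$ for a fixed $\kappa>2\gamma_d$, the left side is also at most $p^{-1+o(1)}N^{-(d+1)/(4d)}$.

For $\delta\le1/2$ and $N\ge C\log(1/\delta)$, the usual median over order $\log(1/\delta)$ blocks turns (2.4) into the bound $C\{\sqrt{\log(1/\delta)/N}+a_p\}$, with conditional probability $1-\delta$.

The estimator $\mathrm{TLC}^2$ instead uses vectors $b_i$ that minimize $\|b\|_\infty$ subject to $|b^\top A_\theta-g_i(\theta)|\le\lambda$ on an $\epsilon$-net of $\mathcal B$. It equals $\widehat\psi_0-\sum_{i\ge1}\widehat\psi_i^2$ plus a correction of size at most $\sum_{i\geq1}\|b_i\|_\infty^2/(N-1)$. BBWW take $\lambda\approx p^{-1/2}$, but a much smaller tolerance is possible.

**Corollary 3.** In cases (a) and (b), the following holds with $\mu$-probability at least $1-C/p$. For $N\ge2$, $\epsilon\le N^{-1/2}$ and $2a_p\le\lambda\le1$, the programs defining $\mathrm{TLC}^2$ are feasible, and

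$$
\sup_G\mathbb E_G|\widehat S_{\rm TLC}-S(G)|\le \frac{\ell^C}{\sqrt N}+C\lambda .
$$

In particular, $\lambda=p^{-2}$ is always admissible.

### 2.3 Screening for near-purity

The number $t_0=\widehat V/\sqrt\delta$ is computable from $\mathcal X$ and $N$. By Proposition 1 and Chebyshev's inequality, $\widehat S\pm t_0$ covers $S(G)$ with probability at least $1-\delta$ for every design. This interval accounts for the approximation error.

For a finite mixture, let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest squared distances between atoms. For $\varepsilon<1/2$, Proposition 1 of BBWW states that $S(G)\le\varepsilon\Delta_{\min}/2$ implies $\varepsilon$-purity, and that $\varepsilon$-purity implies $S(G)\le\varepsilon\Delta_{\max}$.

Suppose $t_0<\Delta_{\min}/12$ and use their rule, which accepts when $\widehat S\le2t_0$. On the coverage event, it accepts every $(t_0/\Delta_{\max})$-pure mixture and accepts only $(6t_0/\Delta_{\min})$-pure mixtures. Theorem 2 improves the order of $t_0$ from $N^{-1/2}+p^{-1/2}$ to $N^{-1/2}+a_p$.

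## 3 Removing the approximation error for mixtures with few atoms

Let $K_p=\lfloor \ell/(4\log\ell)\rfloor$. Let $\widetilde G$ minimize $\|\pi_{G'}-\widehat\pi\|_2$ over probability measures $G'$ on $\mathcal B$ with at most $K_p$ atoms. Define $\widetilde S$ as in (2.3), with $\widehat\psi_i$ replaced by the one-step estimator

$$
\widetilde\psi_i=\int g_i\,d\widetilde G+b_i(p^{-2})^\top(\widehat\pi-\pi_{\widetilde G}).
$$

**Theorem 4.** Grant Assumption 1. With $\mu$-probability at least $1-C/p$, for all $N\ge1$ and all $G$,

$$
\big(\mathbb E_G|\widetilde S-S(G)|^2\big)^{1/2}\le\frac C{\sqrt N}+\frac{C}{p^2}\,\mathbf 1\{K>K_p\}.
$$

The estimator does not use $K$, and the bound requires no lower bound on the weights or the atom separation.

## 4 Lower bounds

Define the minimax error on the design $\mathcal X$ by

$$
R_N=\sup\Big\{\eta\ge0:\ \inf_{\check S}\sup_G\mathbb P_G\big(|\check S-S(G)|\ge\eta\big)\ge\tfrac14\Big\}.
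$$

Here $G$ ranges over finitely supported measures, and $\check S$ ranges over all estimators, including those that know $\mu$. By Chebyshev's inequality, $R_N$ is at most twice the left side of (2.4).

**Theorem 5.** For every design, $R_N\ge1/(8\sqrt N)$. Moreover, for all $L,d\ge1$ there are laws $\mu^\star$, indexed by $p$, that satisfy Assumption 1 with $m=2d$ and with $\sigma,M$ free of $p$, such that the following hold with $\mu$-probability tending to one.

- (a) Let $d\ge2$, $\mu=\mu^\star$ and $N=\lceil p^\kappa\rceil$, with $\kappa>2\gamma_d$ fixed. Then $R_N\ge p^{-1-o(1)}N^{-(d+1)/(4d)}$. This remains true if $G$ is restricted to at most $C\ell/\log\ell$ atoms.
- (b) Let $d=1$ and $\mu=\mu^\star$. Then $R_N\ge p/\sqrt N$ for all $N\ge\exp(C\ell\log\ell)$.
- (c) Let $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Then $R_N\ge p/\sqrt N$ for all $N\ge\exp(C\ell^{3/2}\sqrt{\log\ell})$.

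The laws $\mu^\star$ also satisfy the super-exponential decay condition of BBWW.

**Remark 1 (Optimality).** In each case the lower bound exceeds $N^{-1/2}$ by a positive power of $p$. Any bound $R_N\le p^{o(1)}N^{-1/2}+a_p'$ valid for all $N$ must therefore have $a_p'\ge N^{-1/2}$ at these sample sizes. This proves that the first three rows of the table are optimal.

Part (a) also matches the last claim of Theorem 2. So for $d\ge2$ and $N=\lceil p^\kappa\rceil$, with any fixed $\kappa>0$, the worst-case minimax rate is

$$
p^{o(1)}\Big(\frac1{\sqrt N}+\frac1{p\,N^{(d+1)/(4d)}}\Big).
$$

For $d\ge2$, part (a) further shows that $K_p$ in Theorem 4 has the optimal order.

## 5 Practical considerations

Replacing $\mathcal B$ by a net turns (2.2) into a second-order cone program. For $\tau\le1$, take the mesh to be $\tau/\{4(1\vee\max_j\|x_j\|_2)\}$. Rounding $\theta$ to the net then changes each $A_\theta(x_j)$ by a factor in $[e^{-\tau/2},e^{\tau/2}]$, and changes $g_i$ by at most $\tau$. The full objective is thus at most $\tau$ plus three times the discretized one, so Theorem 2 is unaffected.

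As for $\mathrm{TLC}^2$, the size of the net is exponential in $L$. The preliminary fit in Section 3 is nonconvex, and we claim no efficient algorithm for it. We have not optimized $p_0$ or the dependence of the constants on $L$.

## Appendix A. Proofs of the results in Section 2

Let $T_k$ be the Chebyshev polynomial of degree $k$. We use the following classical facts about a polynomial $P$ of degree at most $k$ with $|P|\le1$ on $[-1,1]$; see Borwein and Erdélyi (1995).

- **(P1)** $|P'|\le k^2$ on $[-1,1]$.
- **(P2)** For $y\ge1$, $|P|\le T_k(y)$ on $[-y,y]$. Also,
$$\max\Big\{y^k,\tfrac12\big(1+\sqrt{2(y-1)}\big)^k\Big\}\le T_k(y)\le\min\Big\{(2y)^k,e^{k\sqrt{2(y-1)}}\Big\}.$$
- **(P3)** Each coefficient of $P$ has absolute value at most $3^k$. The absolute values of the coefficients of $T_k$ sum to at most $3^k$.

We also use the elementary bound

$$
\sum_{j>k}y^j/j!\le(ey/k)^k,\qquad 0\le y\le k.\tag{A.1}
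$$

Put $Z(\theta)=\mu_p(e^{x^\top\theta})$. For a finite signed measure $\nu$ on $\mathcal B$, let $F_\nu(x)=\int e^{x^\top\theta}Z(\theta)^{-1}d\nu(\theta)$. Then

$$
\int A_\theta(x_j)\,d\nu=\frac{F_\nu(x_j)}p,\qquad \int g_i\,d\nu=\mu_p(\mathcal D_iF_\nu).\tag{A.2}
$$

### A.1 An empirical integration-by-parts inequality

Let $\Sigma$ be the covariance matrix in case (c), and the identity otherwise. Put $E_t=\{x:x^\top\Sigma^{-1}x\le t^2\}$. Tile $\mathbb R^L$ by closed cubes of side $\ell^{-d-1}$. For $1\le t\le\ell$, let $U_t$ be the union of the cubes that meet $E_{t+1/\ell}$. For large $p$, $U_t\subset E_{t+2/\ell}$. Define

$$
f_t=\min_{E_{t+2/\ell}}f,\qquad \|\phi\|_{\infty,t}=\sup_{U_t}|\phi|,\qquad \|\phi\|_{2,t}^2=\mu_p(\phi^2\mathbf 1_{U_t}),\qquad D=\lceil\ell^2\rceil .
$$

**Lemma 6.** Grant Assumption 1. There is a constant $C_0$ such that, with $\Lambda=\ell^{C_0}$, the following holds for each deterministic $t\in[1,\ell]$, with probability at least $1-1/p$. For all $i$ and all polynomials $P$ on $\mathbb R^L$ of degree at most $D$,

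$$
|\mu_p(\mathcal L_iP)|\le\frac{\Lambda}{\sqrt p}\|P\|_{2,t}+\frac\Lambda p\|P\|_{\infty,t}\qquad\text{if }\mathcal X\subset E_t,\tag{A.3}
$$

$$
\|P\|_{\infty,t}\le\Lambda f_t^{-1/2}\|P\|_{2,t}\qquad\text{if }pf_t\ge\Lambda.\tag{A.4}
$$

*Proof.* *Step 1.* Choose a smooth cutoff $\chi$ that equals one on $E_t$, vanishes outside $E_{t+1/\ell}$, and has derivatives up to order two bounded by $C\ell^2$.

On $U_t$ we have $|h_i|\le\ell^C$ and $\|\nabla\log f\|_2\le C\ell^d$. Thus $f$ varies by a factor of at most two on each cube $Q\subset U_t$. By (P1) in each coordinate, and by expansion in tensor Legendre polynomials, respectively,

$$
\sup_Q|\mathcal L_i(\chi P)|\le\ell^C\sup_Q|P|,\qquad \sup_QP^2\le\frac{(D+1)^{2L}}{|Q|}\int_QP^2\,dx .
$$

The second inequality gives $\mu(Q)\sup_QP^2\le2(D+1)^{2L}\int_QP^2d\mu$.

Write $W=P^2\mathbf 1_{U_t}$. Summing or maximizing over cubes, we obtain some $\Lambda_1=\ell^C$ with

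$$
\sup|\mathcal L_i(\chi P)|\le\Lambda_1\|P\|_{\infty,t},\qquad
\mu\big(\{\mathcal L_i(\chi P)\}^2\big)\le\Lambda_1^2\mu(W),\qquad
f_t\|P\|_{\infty,t}^2\le\Lambda_1^2\mu(W).\tag{A.5}
$$

*Step 2.* The space of polynomials has dimension $n\le(D+1)^L$. Its unit ball for $\|\cdot\|_{\infty,t}$ has a $(1/p)$-net of at most $(3p)^n$ points. Put $u=n\log(3p)+\log\{(2L+3)p\}$, so that $u\le\ell^C$.

For a net point, $0\le W\le1$. The multiplicative Chernoff bound gives

$$
\mu(W)\le2\mu_p(W)+8u/p
$$

except with probability $e^{-u}$. By (2.1), (A.5) and Bernstein's inequality, for each $i$,

$$
|\mu_p(\mathcal L_i(\chi P))|\le\Lambda_1\big\{\sqrt{2u\mu(W)/p}+u/p\big\}
$$

except with probability $2e^{-u}$. The total failure probability over the net is at most $1/p$.

*Step 3.* Moving to the nearest net point changes $W$ by at most $2/p$ and $\mathcal L_i(\chi P)$ by at most $\Lambda_1/p$, uniformly. Hence, whenever $\|P\|_{\infty,t}=1$,

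$$
\mu(W)\le2\|P\|_{2,t}^2+Cu/p,\qquad |\mu_p(\mathcal L_i(\chi P))|\le C\Lambda_1\big\{\sqrt{u/p}\,\|P\|_{2,t}+u/p\big\}.
$$

Since $\mathcal L_i(\chi P)=\mathcal L_iP$ on $E_t$, the second inequality proves (A.3).

The first inequality and (A.5) give $f_t\le2\Lambda_1^2\|P\|_{2,t}^2+C\Lambda_1^2u/p$. If $pf_t\ge\Lambda$ and $C_0$ is large, the last term is at most $f_t/2$. This proves (A.4). ∎

### A.2 Proof of Theorem 2

*Step 1: the design.* The functions $h_i^2e^{\|x\|_2}$ have bounded second moments under $\mu$. By Chebyshev's inequality and the sub-Gaussian tail, with probability at least $1-C/p$,

$$
\|\mu_p(x)\|_2\le\tfrac12,\qquad \max_i\mu_p(h_i^2e^{\|x\|_2})\le C,\qquad \max_j\|x_j\|_2\le r_0:=C\sqrt\ell.
$$

We work on this event. Jensen's inequality gives $Z\ge1/2$ on $\mathcal B$. Therefore $\|b\|_*^2\le2\mu_p(b^2e^{\|x\|_2})$, and in particular $\|h_i\|_*\le C$.

Since $\mu(\|x\|_2\le\sigma\sqrt{2L})\ge1/2$, the density is at least $c$ at some point of this ball. Integrating the bound on $\nabla\log f$ from that point gives

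$$
f(x)\ge\exp\{-C(1+\|x\|_2)^{d+1}\}.\tag{A.6}
$$

*Step 2: duality.* The map

$$
g\mapsto\min_b\Big\{\sup_{\mathcal B}|g(\theta)-b^\top A_\theta|+\tau\|b\|_*\Big\}
$$

is a seminorm on $C(\mathcal B)$. It is dominated by the supremum norm, and its value at $\theta\mapsto b^\top A_\theta$ is at most $\tau\|b\|_*$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ with

$$
|\nu|(\mathcal B)\le1,\qquad \int g_i\,d\nu=V_i(\tau),\qquad \Big|\int b^\top A_\theta\,d\nu\Big|\le\tau\|b\|_*\quad\text{for all }b.
$$

Write $F=F_\nu$. By (A.2), $|\mu_p(bF)|\le\tau\|b\|_*$ and $V_i(\tau)=\mu_p(h_iF)+\mu_p(\mathcal L_iF)$. Taking $b=h_i$ and then $b=F$ yields

$$
V_i(\tau)\le C\tau+|\mu_p(\mathcal L_iF)|,\qquad \mu_p(F^2)^{1/2}\le e^{C\sqrt\ell}\,\tau.\tag{A.7}
$$

*Step 3: truncation.* Let $P_k$ be the Taylor polynomial of $F$ at zero of degree $k$. By (A.1),

$$
|F(x)-P_k(x)|\le2(e\|x\|_2/k)^k,\qquad\|x\|_2\le k.\tag{A.8}
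$$

Since $\mathcal D_iF=F_{g_i\nu}$, the same bound holds for $\mathcal D_i(F-P_k)$, with $k-1$ or $k-2$ in place of $k$. For $k=D$, all these remainders are at most $e^{-2\ell^2}$ on $U_\ell$.

It follows that, on the event of Lemma 6, (A.3) and (A.4) hold for $F$ with $e^{-\ell^2}$ added on the right. For (A.4) we use $f_t^{-1}\le p$.

*Step 4: extrapolation.* Choose deterministic radii $1\le\rho\le r\le C\sqrt\ell$ with $pf_\rho\ge\Lambda$, and an integer $k\ge\ell^{3/4}$. Put $y=(r+2/\ell)/\rho$. Apply (P2) to $P_k$ on each line through the origin. Using (A.8) on $E_\rho$ and $E_{\rho y}$, together with $y^k\le T_k(y)$, we get

$$
\|F\|_{\infty,r}\le T_k(y)\big\{\|F\|_{\infty,\rho}+(C\rho/k)^k\big\}.\tag{A.9}
$$

Suppose that $\mathcal X\subset E_r$ and that the events of Lemma 6 hold at $t=r$ and $t=\rho$. Combining (A.7), (A.3) at $r$, (A.9), and (A.4) at $\rho$ gives

$$
V_i(\tau)\le C\tau+e^{-\ell^2}+\frac{e^{C\sqrt\ell}}p\,T_k(y)\Big\{f_\rho^{-1/2}\tau+e^{-\ell^2}+(C\rho/k)^k\Big\}.\tag{A.10}
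$$

Here the first term of (A.3) contributed at most $\Lambda p^{-1/2}e^{C\sqrt\ell}\tau\le\tau$. None of the events used depends on $\tau$ or $k$.

*Step 5: choice of parameters.*

(a) Take $r=r_0$ and $\rho=\ell^{1/(d+1)}/\log\ell$. By (A.6), $f_\rho\ge p^{-o(1)}$. For a fixed $s>0$, take $k=\lceil s(d+1)\ell/(d\log\ell)\rceil$. Then

$$
\log(2y)\sim\frac{d-1}{2(d+1)}\log\ell,\qquad \log\frac{k}{C\rho}\sim\frac d{d+1}\log\ell.
$$

Hence $T_k(y)\le p^{s/\gamma_d+o(1)}$ and $(C\rho/k)^k=p^{-s+o(1)}$, so

$$
V_i(\tau)\le C\tau+e^{-\ell^2}+p^{s/\gamma_d-1+o(1)}(\tau+p^{-s}).
$$

The choice $s=\gamma$ proves $V_i(\tau)\le C\tau+p^{-\gamma}$. The choice $s=\kappa/2$, $\tau=N^{-1/2}$ gives the last claim of the theorem.

(b) Take $r=r_0$ and $\rho=c_1\sqrt\ell$, with $c_1$ so small that (A.6) gives $f_\rho\ge p^{-1/2}$. Then $y\le C$. Take $k=\lceil c_2\ell\rceil$, with $c_2$ so small that $T_k(y)\le p^{1/4}$. Since $(C\rho/k)^k\le\exp(-c\ell\log\ell)$, the claim follows from (A.10).

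(c) Put $B=C_0+L+1$ and take

$$
\rho^2=2\ell-2B\log\ell,\qquad r^2=2\ell+2B\log\ell.
$$

Then $f_\rho\ge c\ell^B/p\ge\Lambda/p$, and $\mathbb P(\mathcal X\not\subset E_r)\le Cpr^Le^{-r^2/2}\le C/\ell$. Moreover $y\le1+C(\log\ell)/\ell$.

For $k=\lceil c_3\ell^{3/2}/\sqrt{\log\ell}\rceil$ with $c_3$ small, (P2) gives $T_k(y)\le p^{1/4}$. Finally, $f_\rho^{-1/2}\le p^{1/2}$ and $(C\rho/k)^k\le\exp(-c\ell^{3/2}\sqrt{\log\ell})$. The claim follows from (A.10).

In all cases, Proposition 1 gives (2.4). ∎

### A.3 Proof of Corollary 3

Let $V_i^\infty$ be defined by (2.2) with $\|\cdot\|_\infty$ in place of $\|\cdot\|_*$. Step 2 above now gives $\mu_p(|F|)\le\tau$. Thus $|\mu_p(h_iF)|\le\ell^C\tau$ and $\|F\|_{2,t}^2\le\tau\|F\|_{\infty,t}$. Step 3 and the arithmetic–geometric mean inequality yield

$$
|\mu_p(\mathcal L_iF)|\le\tau+\frac{2\Lambda^2}{p}\|F\|_{\infty,r}+e^{-\ell^2},\qquad
\|F\|_{\infty,\rho}\le\frac{\Lambda^2\tau}{f_\rho}+2e^{-\ell^2}.
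$$

So (A.10) holds for $V_i^\infty$, with $\ell^C\tau$ in place of $C\tau$ and $f_\rho^{-1}$ in place of $f_\rho^{-1/2}$. The choices in Step 5(a) and (b) give $V_i^\infty(\tau)\le\ell^C\tau+a_p$.

Taking $\tau=\ell^{-C}a_p$ produces a vector with bias at most $2a_p$ and supremum norm at most $2\ell^C$. The programs are therefore feasible, and their solutions obey the same norm bound.

Since $\|A_\theta-A_{\theta'}\|_1\le2r_0\|\theta-\theta'\|_2$, the solutions have bias at most $\lambda+\ell^C\epsilon$ on all of $\mathcal B$. Each $\widehat\psi_i$ thus has root mean squared error at most $\eta=\lambda+\ell^C/\sqrt N$. Expanding the squares gives $\mathbb E_G|\widehat S_{\rm TLC}-S(G)|\le C(\eta+\eta^2)+\ell^C/N$, which implies the claim. ∎

## Appendix B. Proof of Theorem 4 in Section 3

Work on the event of Theorem 2(a) or (b), chosen so that $a_p\le p^{-2}$, and on the event of Lemma 6 at $t=1$. Fix $i$, and write $b=b_i(p^{-2})$ and $w(\theta)=b^\top A_\theta-g_i(\theta)$. Since $V_i(p^{-2})\le Cp^{-2}$, we have $\|b\|_*\le C$ and $\sup_{\mathcal B}|w|\le Cp^{-2}$. With $\nu=G-\widetilde G$,

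$$
\widetilde\psi_i-\psi_i=b^\top(\widehat\pi-\pi_G)+\int w\,d\nu.\tag{B.1}
$$

The first term has root mean square at most $C/\sqrt N$, and the second is at most $Cp^{-2}$. As in Proposition 1, this settles the case $K>K_p$.

Now let $K\le K_p$, so that $\nu$ has at most $n=2K_p$ atoms. Put $F=F_\nu$ and $H=\sup_{\mathcal B}|F|$.

*Step 1: moments of $\nu$.* For a unit vector $u$, the function $\phi(t)=F(tu)$ is a sum of at most $n$ real exponentials with exponents in $[-1,1]$. Borwein and Erdélyi (1996) prove that every function $\phi(t)=c_0+\sum_{j=1}^nc_je^{\lambda_jt}$ with real parameters satisfies

$$
|\phi'(t)|\le\frac{2n-1}{\min\{t-a,a'-t\}}\sup_{[a,a']}|\phi|,\qquad a<t<a'.
$$

Applying this $j$ times on nested intervals gives $|\phi^{(j)}(0)|\le(2nj)^jH$. For $j<n$ this is at most $\ell^{2n}H\le pH$.

For higher orders we follow Wu and Yang (2020, Lemma 10). Interpolate $\lambda\mapsto\lambda^j$ at the $n$ exponents in Newton form. The divided difference of order $s$ is at most $\binom js$ in absolute value. The corresponding nodal polynomial has absolute coefficient sum at most $2^s$. So the interpolant has degree less than $n$ and absolute coefficient sum at most $3^j$. Hence, for every $j\ge0$,

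$$
\Big|\int(u^\top\theta)^jZ(\theta)^{-1}d\nu\Big|=|\phi^{(j)}(0)|\le3^jpH.\tag{B.2}
$$

*Step 2: control of $H$.* By (B.2) and (A.1), $F$ differs from its Taylor polynomial of degree $D$ by at most $p(3er_0/D)^DH\le e^{-\ell^2}H$ on $\{\|x\|_2\le r_0\}$. Apply (A.4) to this polynomial at $t=1$, where $f_1\ge c$. Absorbing the remainder gives

$$
H\le C\Lambda\,\mu_p(F^2)^{1/2}=C\Lambda\sqrt p\,\|\pi_G-\pi_{\widetilde G}\|_2\le2C\Lambda\sqrt p\,\|\widehat\pi-\pi_G\|_2 .\tag{B.3}
$$

The last step uses the definition of $\widetilde G$.

*Step 3: the bias function.* Expand

$$
\Phi(\theta):=Z(\theta)w(\theta)=\mu_p\big(\{b-g_i(\theta)\}e^{x^\top\theta}\big)
$$

into homogeneous polynomials $\Phi_j$, and put $s_j=\sup_{\mathcal B}|\Phi_j|$. We have $\sup_{\mathcal B}|\Phi|\le Ce^{r_0}p^{-2}=p^{-2+o(1)}$. Since $A_0$ is uniform, $\mu_p(|b|)\le\|b\|_*$, and so $s_j\le(C+j^2)r_0^j/j!$.

Let $C'=3e^2L$ and $k=\lceil8\ell/\log\ell\rceil$. By (A.1),

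$$
\sum_{j>k}C'^js_j\le(Cr_0/k)^k=p^{-4+o(1)}.
$$

The polynomial $\sum_{j\le k}\Phi_j$ is therefore bounded by $p^{-2+o(1)}$ on $\mathcal B$. By (P3) on lines through the origin, $s_j\le3^kp^{-2+o(1)}$ for $j\le k$. As $k=o(\ell)$, we conclude that $\sum_{j\ge0}C'^js_j\le p^{-2+o(1)}$.

*Step 4: conclusion.* By polarization, each entry of a symmetric tensor of order $j$ is bounded by $e^j$ times the supremum on $\mathcal B$ of the absolute value of its homogeneous polynomial. Apply this to the tensor of $\Phi_j$ and to $\int\theta^{\otimes j}Z^{-1}d\nu$, each of which has $L^j$ entries. Then (B.2) and (B.3) give

$$
\Big|\int w\,d\nu\Big|\le\sum_{j\ge0}\Big|\int\Phi_jZ^{-1}d\nu\Big|\le pH\sum_{j\ge0}C'^js_j\le p^{-1/2+o(1)}\|\widehat\pi-\pi_G\|_2 .
$$

Since $\mathbb E_G\|\widehat\pi-\pi_G\|_2^2\le1/N$, both terms in (B.1) have root mean square at most $C/\sqrt N$. ∎

## Appendix C. Proof of Theorem 5 in Section 4

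We use Le Cam's two-point method. If $\chi^2(\pi_{G_+},\pi_{G_-})\le1/(2N)$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. Hence

$$
R_N\ge|S(G_+)-S(G_-)|/2.\tag{C.1}
$$

For the first claim, take $G_\pm=(\frac12\mp\eta)\delta_0+(\frac12\pm\eta)(\delta_{e_1}+\delta_{-e_1})/2$ with $\eta=1/(8\sqrt N)$. Then $S(G_\pm)=\frac12\pm\eta$. By data processing, the divergence is at most $\chi^2(G_+,G_-)\le32\eta^2=1/(2N)$.

### C.1 A deterministic construction

Let $t_j$ be the first coordinate of $x_j$, and let $t^*=\max_j|t_j|$.

**Lemma 7.** Suppose $1\le\rho<t^*\le r$. Let $J=\{j:|t_j|>\rho\}$ and $q=|J|$. Suppose the points $t_j$, $j\in J$, are pairwise at least $\zeta$ apart, where $0<\zeta\le1$. For an even integer $k\ge r$, put $n=k+2q$. If $\sqrt N\ge2e^r(3n/\rho)^kn^{2q}$, then

$$
R_N\ge\frac{\Gamma}{4\sqrt N},\qquad \Gamma:=\frac1p\,T_k(t^*/\rho)\Big(\frac\zeta{4r}\Big)^{2q}-6n^4 .
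$$

The bound holds over measures with at most $2n+1$ atoms.

*Proof.* Assume $\Gamma>0$. Put $z(t)=n\sinh(t/n)$ and define

$$
P(z)=T_k\Big(\frac z{z(\rho)}\Big)\prod_{j\in J}\Big(\frac{z-z(t_j)}{4r}\Big)^2,\qquad F(t)=P(z(t)).
$$

We regard $F$ as a function of the first coordinate. For $|t|\le r$ we have $|t|\le|z(t)|\le2|t|$, $1\le z'\le2$ and $|z''|\le2$.

*Step 1: values of $F$.* The polynomial $P$ has degree $n$, and $|P|\le1$ on $[-z(\rho),z(\rho)]$. For $j\notin J$ we thus have $|F(t_j)|\le1$ and, by (P1), $|F''(t_j)|\le6n^4$.

For $j\in J$, the function $F$ has a double zero at $t_j$. Since $k$ is even and $z(t)/t$ increases with $|t|$,

$$
F''(t_j)\ge T_k(|t_j|/\rho)\{\zeta/(4r)\}^{2q}>0 .
$$

Therefore $\mu_p(F^2)\le1$ and $\mu_p(F'')\ge\Gamma$.

*Step 2: a signed measure.* We can write $F(t)-\mu_p(F)=\sum_{s=-n}^nc_se^{st/n}$. The absolute coefficient sum of an exponential sum is submultiplicative, and it equals $n$ for $z$. So (P3) gives $\sum_s|c_s|\le(3n/\rho)^kn^{2q}+1$.

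Set $\nu=\sum_sc_sZ(se_1/n)\delta_{se_1/n}$. Then $F_\nu=F-\mu_p(F)$, and $|\nu|(\mathcal B)\le\sqrt N$ by the condition on $N$. By (A.2), $\nu(\mathcal B)=0$ and $\int g_0\,d\nu\ge\Gamma$.

*Step 3: two mixtures.* Let $\bar\nu$ be the symmetrization of $|\nu|/|\nu|(\mathcal B)$ under $\theta\mapsto-\theta$. Put

$$
G_\pm=\tfrac12\delta_0+\tfrac12\bar\nu\pm\frac{\nu}{4\sqrt N}.
$$

Since $\frac12\bar\nu\ge|\nu|/(4\sqrt N)$, these are probability measures, and $\pi_{G_\pm}(x_j)\ge1/(2p)$. By (A.2),

$$
\chi^2(\pi_{G_+},\pi_{G_-})\le\frac{\mu_p(F_\nu^2)}{2N}\le\frac1{2N}.
$$

The means of $G_+$ and $G_-$ are opposite, so $S(G_+)-S(G_-)\ge\Gamma/(2\sqrt N)$. Now apply (C.1). ∎

In each case below we verify, with probability tending to one, the hypotheses of Lemma 7 with

$$
r=C\sqrt\ell,\qquad 1\le q\le\ell^{3/4},\qquad\zeta=\ell^{-2}.\tag{C.2}
$$

For even $k\in[\ell^{3/4},\ell^2]$ we then have $n\le3k$, and the factors $e^r$, $n^{2q}$, $(4r/\zeta)^{2q}$ and $n^4$ are all $p^{o(1)}$. The lemma becomes

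$$
\sqrt N\,R_N\ge p^{-1-o(1)}T_k(t^*/\rho)-p^{o(1)}\qquad\text{whenever }\sqrt N\ge p^{o(1)}(9k/\rho)^k.\tag{C.3}
$$

### C.2 Proof of parts (a) and (b)

*Step 1: the feature law.* Let $\varphi$ be the density proportional to $e^{-|t|^{d+1}}$. Put $v=6\sqrt\ell$ and $\omega=\sqrt\ell/p$. Under $\mu^\star$ the coordinates are independent. All but the first have density $\varphi$, and the first has density

$$
\varphi_\star(t)=(1-\omega)\varphi(t)+\frac\omega2\{\varphi(t-v)+\varphi(t+v)\}.
$$

Thus $t_j=U_j+\xi_j$, where $U_j\sim\varphi$ and $\xi_j\in\{0,\pm v\}$ are independent and symmetric. Since $\mathbb E e^{\xi_j^2/72}\le1+\omega\sqrt p\le2$, the law is sub-Gaussian uniformly in $p$.

For $s=1,2$ we have $|\varphi^{(s)}(t)|\le C(1+|t|)^{sd}\varphi(t)$. The same bound holds for $\varphi_\star$, uniformly in $p$:

- for $|t|\ge v/2$, use $|t\pm v|\le3|t|$;
- for $|t|<v/2$, use $\varphi(t\pm v)\le\varphi(t)\le2\varphi_\star(t)$ and $\omega v^{2d}\le C$.

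This verifies Assumption 1 with $m=2d$.

*Step 2: the design.* Take $\rho=(2\ell)^{1/(d+1)}$. With probability at least $1-C/p$, all $|U_j|\le\rho$. On this event $J=\{j:\xi_j\ne0\}$, and $4\sqrt\ell\le|t_j|\le8\sqrt\ell$ for $j\in J$.

The number of shifted points is binomial with mean $\sqrt\ell$. The expected number of pairs of shifted points within distance $\zeta$ is at most $Cp^2\omega^2\zeta=C/\ell$. So, with probability tending to one, (C.2) holds and

$$
t^*/\rho\ge2\ell^{(d-1)/(2(d+1))}.
$$

*Step 3: the degree.* For (a), fix $s\in(\gamma_d,\kappa/2)$ and take an even $k\sim s(d+1)\ell/(d\log\ell)$. Then $(9k/\rho)^k=p^{s+o(1)}$, and (P2) gives $T_k(t^*/\rho)\ge p^{s/\gamma_d-o(1)}$. By (C.3),

$$
R_N\ge N^{-1/2}p^{s/\gamma_d-1-o(1)}.
$$

Letting $s\uparrow\kappa/2$ proves (a). The measures used have at most $6k+1\le C\ell/\log\ell$ atoms.

For (b), take an even $k\sim5\ell$. Then $T_k(t^*/\rho)\ge2^k\ge p^3$ and $(9k/\rho)^k\le\exp(C\ell\log\ell)$. The claim follows from (C.3).

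### C.3 Proof of part (c)

Here $t_j\sim\mathcal N(0,\Sigma_{11})$. For fixed $s>0$, the Gaussian tail formula gives

$$
p\,\mathbb P\{t_1^2>\Sigma_{11}(2\ell-2s\log\ell)\}\asymp\ell^{s-1/2}.
$$

Take $\rho^2=\Sigma_{11}(2\ell-2\log\ell)$. The case $s=1$ gives $\mathbb Eq\asymp\sqrt\ell$. The case $s=3/4$ shows that $t^*/\rho\ge1+c(\log\ell)/\ell$ with probability tending to one.

Outside $[-\rho,\rho]$, the density of $t_j$ is at most $C\ell/p$. The expected number of pairs in $J$ within distance $\zeta$ is therefore at most $C\ell^{3/2}\zeta$, which tends to zero. Thus (C.2) holds with probability tending to one.

Take an even $k\sim C'\ell^{3/2}/\sqrt{\log\ell}$, with $C'$ so large that (P2) gives $T_k(t^*/\rho)\ge p^3$. Since $(9k/\rho)^k\le\exp(C\ell^{3/2}\sqrt{\log\ell})$, the claim follows from (C.3). ∎
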